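# A Short Proof of the Near Optimal Rate for Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heteroscedastic linear regression one observes $n$ independent samples $y_i=\langle w^*,x_i\rangle+\epsilon_i\langle f^*,x_i\rangle$, with $x_i\sim\mathcal N(0,I_d)$ and $\epsilon_i\sim\mathcal N(0,1)$, and estimates $w^*$ without knowing $f^*$. Baby, Das, Nagaraj and Netrapalli (2023) proved that the optimal squared error is $\tilde\Theta(\|f^*\|^2(1/n+d^2/n^2))$. Their algorithm, SymbLearn, attains it by alternating weighted least squares with phase retrieval. We give a short proof of this theorem. The upper bound needs no estimate of the direction of $f^*$: it is attained by least squares followed by one pass of gradient descent, whose analysis rests on one Gaussian integral. The lower bound follows from a Gaussian prior and the Cauchy–Schwarz inequality, and loses no logarithmic factor. We also give a short direct proof of the guarantee for SymbLearn itself.

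## 1 Introduction

When some observations are much less noisy than others, an estimator should rely on them, but it is rarely told which ones they are. A basic model of this situation is
$$y_i=\langle w^*,x_i\rangle+\epsilon_i\langle f^*,x_i\rangle,\qquad x_i\sim\mathcal N(0,I_d),\quad \epsilon_i\sim\mathcal N(0,1),\qquad i=1,\dots,n, \tag{1}$$
where all the $x_i$ and $\epsilon_i$ are independent and $w^*,f^*\in\mathbb R^d$ are unknown.

Ordinary least squares (OLS) estimates $w^*$ with squared error about $\|f^*\|^2d/n$. Baby et al. (2023) discovered that the optimal rate is much smaller. Their approach locates the quiet samples by learning $f^*$ to the same accuracy as $w^*$, and most of their proof is devoted to that task.

### 1.1 Contributions

We reprove their main theorem, under the same assumptions, from Bernstein's inequality and the standard bound for sub-Gaussian sample covariance matrices.

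**Theorem 1 (Main result, informal).** *Let $\delta\in(0,\frac12)$ and $n\ge d\,\mathrm{polylog}(d/\delta)$. With probability at least $1-\delta$, Algorithm 1 returns $\hat w$ with*
$$\|\hat w-w^*\|^2=\tilde O\big(\|f^*\|^2(1/n+d^2/n^2)\big).$$
*The same holds for SymbLearn. Every estimator has worst-case risk at least $\frac19\|f^*\|^2(1/n+d^2/n^2)$, and the squared error of OLS is of order $\tilde\Theta(\|f^*\|^2d/n)$.*

**Upper bound.** Along the single direction $f^*$, OLS already has the optimal error $\tilde O(\|f^*\|/\sqrt n)$. We show that a gradient step which discounts large residuals contracts the error orthogonal to $f^*$, and in the mean does not increase the error along $f^*$. The step does not need to know this direction. The proof is one lemma and an induction (Appendix B). It uses no spectral method, phase retrieval or heavy-tailed design matrix.

**Lower bound.** The Bayes risk under a Gaussian prior is the expected trace of an inverse matrix. We bound it by projecting away the least noisy samples, of which there are at most $d/2$ on average (Appendix C). This replaces the refined Assouad lemma and the bucketing argument of the original proof, and removes their logarithmic loss.

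**SymbLearn.** The original theorem names a particular algorithm, so Appendix D proves it for that algorithm too. We compute the mean of its pseudogradient exactly and apply Bernstein's inequality to the whole pseudogradient. This replaces the separate estimates for a random contraction matrix and three noise terms. The other results do not depend on this appendix.

### 1.2 Related Work

The rate, SymbLearn and its parameter schedule are due to Baby et al. (2023), who also split the error into parts parallel and orthogonal to the noise direction. They improved on the rate $d/n$ found in Chaudhuri et al. (2017). We know of no other proof of their theorem.

The ingredients of Algorithm 1 are familiar. Its score function is that of Welsch (Holland and Welsch, 1977), which also appears in modal regression (Yao and Li, 2014). Mukhoty et al. (2022) use Gaussian weights of shrinking width for regression with corrupted labels. Li and Liang (2018) refine one component of a mixture of regressions by gradient steps on a potential that rewards small residuals. Modal estimators for unknown, unequal variances were studied by Pensia et al. (2019).

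The closest algorithm is the residual-balance descent of Compton and Schramm (2026), which moves along sums of covariates with small residuals. Their noise is independent of the covariates, so their theorem does not cover (1). What we add is the observation that, in model (1), such a step treats the two parts of the error in just the way the optimal rate requires.

The Gaussian prior argument is classical, and we use it as in Mourtada (2022, Theorem 1). Compton and Schramm (2026) also set aside exceptional samples in a lower bound, there within Fano's method.

### 1.3 Organization

Section 2 collects the tools and treats OLS. Section 3 describes one gradient step, Section 4 the algorithms, and Section 5 the results. Section 6 explains the ideas and Section 7 concludes. The appendices contain complete proofs.

### 1.4 Notation

Norms are Euclidean or spectral, $g$ is a standard normal variable, and $\phi$ is its density. The letters $c,C$ denote positive absolute constants that may change from line to line. Tildes hide powers of
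$$L=5\log(n/\delta),\qquad \delta\in(0,\tfrac12).$$
A statement holds *w.h.p.* if it holds outside a union of exceptional events, each of probability at most $Ce^{-L}$ given the earlier batches of data. No proof uses more than $Cn^2$ such events. Our sample size conditions make $n$, and hence $L$, larger than any fixed constant. The total failure probability is therefore at most $Cn^2(\delta/n)^5\le\delta$.

For fixed $p$, the condition $n\ge CdL^p$ follows from $n\ge C'd\log^p(ed/\delta)$, which is the form used in Theorem 1.

## 2 Problem Formulation and Preliminaries

The data follow (1). If $f^*=0$, then OLS is exact, so we assume $f^*\neq0$. All procedures below commute with rescaling the responses, and we may normalize $\|f^*\|=1$.

### 2.1 Standard facts

**(F1) Gaussian estimates.** We have $|g|\le\sqrt{2L}$ except with probability $2e^{-L}$. Since $\phi\le\frac12$, for $t>0$,
$$\mathbb P(|g|<t)\le t,\qquad \mathbb E\big[g^{-2}\mathbf 1(|g|\ge t)\big]\le 1/t.$$
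For integers $j\ge2$ we have $\mathbb E|g|^j\le(\mathbb E|g|^j)^2\le j!/2$. This follows from the cases $j=2,3$ and the identity $\mathbb E|g|^{j+2}=(j+1)\mathbb E|g|^j$.

**(F2) Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, where $\mathbb E|\xi|^j\le\frac{j!}2VB^{j-2}$ for all integers $j\ge2$. Except with probability $2e^{-L}$,
$$\Big|\frac1m\sum_i\xi_i-\mathbb E\xi\Big|\le\sqrt{\frac{2VL}m}+\frac{BL}m.$$
The hypothesis holds in particular if $\mathbb E\xi^2\le V$ and $|\xi|\le B$.

**(F3) Sample covariance** (a case of Vershynin, 2012, Theorem 5.39 and Remark 5.40). Let $(x_i,\omega_i)$, $i\le m$, be independent copies of $(x,\omega)$, where $x\sim\mathcal N(0,I_d)$, $|\omega|\le1$, and $\omega$ may depend on $x$. If $m\ge d+L$, then except with probability $2e^{-L}$,
$$\Big\|\frac1m\sum_i\omega_i^2x_ix_i^\top-\mathbb E[\omega^2xx^\top]\Big\|\le C\sqrt{\frac{d+L}m}.$$

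### 2.2 Estimation of $w^*$ using ordinary least squares

Given $m$ samples, put $A=\sum_ix_ix_i^\top$ and $\hat w_{\rm OLS}=A^{-1}\sum_iy_ix_i$.

**Theorem 2 (OLS).** *Let $C(d+L)\le m\le n$. W.h.p. the covariates satisfy $\frac m2I\preceq A\preceq2mI$, and given the covariates, $\hat w_{\rm OLS}-w^*$ is a centered Gaussian vector with covariance $\Sigma$ satisfying*
$$\frac{c\|f^*\|^2}mI\preceq\Sigma\preceq\frac{4L\|f^*\|^2}mI.$$
*Hence w.h.p. every coordinate of the error in a fixed orthonormal basis is at most $3L\|f^*\|/\sqrt m$ in absolute value. For $t\in(0,1)$, with probability at least $1-\delta-\mathbb P(\chi_d^2<td)$,*
$$ct\,\|f^*\|^2\frac dm\le\|\hat w_{\rm OLS}-w^*\|^2\le9L^2\|f^*\|^2\frac dm.$$

The proof is in Appendix A. The $\chi^2$ term is at most $(et)^{d/2}$. Some such term is needed for small $d$, since a Gaussian error can be small by chance.

## 3 Estimating with Partial Information

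Suppose we have an estimate $w$ and a number $s$ comparable to $\|f^*\|$, but know nothing about the direction of $f^*$. Given a bandwidth $h>0$ and $m\le n$ fresh samples, set
$$w^+=w+\frac sm\sum_{i=1}^m\psi\Big(\frac{y_i-\langle w,x_i\rangle}h\Big)x_i,\qquad\psi(t)=te^{-t^2/2}. \tag{2}$$
This is a gradient step for the loss $-e^{-r^2/2h^2}$ of the residual $r$.

**Lemma 3 (One step).** *Let $\|f^*\|=1$, $s\in[\frac12,1]$ and $h\in[\frac1m,1]$. Write*
$$w^*-w=af^*+b,\qquad w^*-w^+=a^+f^*+b^+,\qquad b,b^+\perp f^*.$$
*If $|a|\le1$ and $\|b\|\le h$, then w.h.p.*
$$|a^+|\le|a|+3L\sqrt{h/m},\qquad\|b^+\|\le0.99\,\|b\|+3L\sqrt{dh/m}.$$

The proof is in Appendix B.

## 4 Algorithms

Our estimator repeats (2) with a shrinking bandwidth.

> **Algorithm 1.**
> 1. Split the data into batches of size $m=\lfloor n/(50L)\rfloor$.
> 2. On the first batch compute $w_0=\hat w_{\rm OLS}$ and $s=\frac1m\sum_i|y_i-\langle w_0,x_i\rangle|$. If $s=0$, return $w_0$.
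> 3. Let $J$ be the least integer $k\ge0$ with $0.995^k<10^6dL^2/m$.
> 4. For $k=0,\dots,J-1$, obtain $w_{k+1}$ from $w_k$ by (2), with a new batch and bandwidth $h_k=0.995^ks$.
> 5. Return $\hat w=w_J$.

There are enough batches, because $J\le\lceil200\log n\rceil\le40L$. The cost is one least squares fit and $O(nd)$ further operations.

We next recall SymbLearn. Its constants are any fixed $c_0\in(0,\frac12]$ and a sufficiently large $C_0$ depending on $c_0$.

> **Algorithm 2 (SymbLearn; Baby et al., 2023).** Let $K=\lceil\log_2n\rceil$, $K_p=\lceil C_0\log(n/K)\rceil$ and $m=\lfloor n/(2K)\rfloor$. Put
> $$M=\max(1/m,\,d^2/m^2),\qquad S_k=2-2^{-k},\qquad\rho_k^2=kM+(d/m)^{S_k}.$$
> Each $w_k$ and each $f_k$ is computed from a new batch of size $m$.
>
> 1. Let $w_0=\hat w_{\rm OLS}$.
> 2. Let $f_0$ be a top eigenvector of $\hat S=\frac1m\sum_i(y_i-\langle w_0,x_i\rangle)^2x_ix_i^\top$, of length $(\|\hat S\|/3)^{1/2}$.
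> 3. For $k=0,\dots,K-2$, put $\bar\mu_k=L^8\rho_k\|f_k\|$ and $\lambda_k=\bar\mu_k^2$, and perform the following round.
>    - Let $w_{k+1}$ be the weighted least squares estimate with weights $(\langle f_k,x_i\rangle^2+\lambda_k)^{-1}$.
>    - Let $\Pi$ project onto $f_k$, and put $D=c_0\|f_k\|^2\Pi+c_0\bar\mu_k\|f_k\|(I-\Pi)$. Starting at $f=f_k$, obtain $f_{k+1}$ by $K_p$ updates on disjoint sub-batches of size $m'=\lfloor m/K_p\rfloor$:
> $$f\leftarrow f-\frac1{m'}\sum_i\mathbf 1(|\langle f_k,x_i\rangle|\ge\bar\mu_k)\,\frac{\langle f,x_i\rangle^2-(y_i-\langle w_{k+1},x_i\rangle)^2}{\langle f_k,x_i\rangle^3}\,Dx_i.$$
> 4. Return $\hat w=w_{K-1}$.

This is the original schedule with its logarithmic factors made explicit. The original pseudocode passes the previous estimate of $w^*$ to the update of $f$, while the original proof (Section 6.3 and Appendix D there) passes the newest one. We follow that proof, which also numbers the initial estimates from zero.

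## 5 Main Results

**Theorem 4 (Upper bound).** *If $n\ge CdL^3$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
$$\|\hat w-w^*\|^2\le C\|f^*\|^2\Big(\frac{L^3}n+\frac{L^6d^2}{n^2}\Big).$$

**Theorem 5 (Minimax lower bound).** *For all $n,d\ge1$, every $f^*$, and every measurable estimator $\hat w$, even one that knows $f^*$,*
$$\sup_{w^*\in\mathbb R^d}\mathbb E\|\hat w-w^*\|^2\ge\frac{\|f^*\|^2}9\Big(\frac1n+\frac{d^2}{n^2}\Big).$$

**Theorem 6 (SymbLearn).** *If $n\ge CdL^{18}$, then with probability at least $1-\delta$ the output of Algorithm 2 satisfies*
$$\|\hat w-w^*\|^2=\tilde O\big(\|f^*\|^2(1/n+d^2/n^2)\big).$$
*The same bound holds for $\min_\pm\|f_{K-1}\pm f^*\|^2$.*

These are proved in Appendices B, C and D respectively. Together with Theorem 2 they give Theorem 1.

## 6 Key Ideas behind Proofs

### 6.1 Upper bound: Theorem 4

Read (1) as the random coefficient model $y=\langle w^*+\epsilon f^*,x\rangle$, and condition on $\epsilon$ instead of $x$. Each sample is then a noiseless measurement of a random point on the line $w^*+\mathbb Rf^*$. Step (2) pulls $w$ towards the points of this line within distance about $h$.

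The distance to the line therefore contracts. Along the line, the mean pull points towards $w^*$, where the density of the random point is largest. Only about a fraction $h$ of the samples contribute, so the noise is about $\sqrt{h/m}$ per coordinate. We can keep shrinking $h$ while $\sqrt{dh/m}\ll h$, that is, until $h\approx d/m$. The noise accumulated along the line is a geometric series of order $1/\sqrt m$.

### 6.2 Lower bound: Theorem 5

Given the covariates, the information matrix is $H=\sum_ix_ix_i^\top/\langle f^*,x_i\rangle^2$. For $d\ge2$ its mean is infinite, because of samples with very small noise. But each such sample reveals only one direction. After conceding at most $d/2$ directions on average, the information left has expected trace $O(n^2)$.

### 6.3 SymbLearn: Theorem 6

Every update uses fresh data, so only the mean and the coordinate fluctuations of one random vector matter. Splitting $x$ along the current estimate of $f^*$ gives that mean in closed form.

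## 7 Conclusion and Discussion

The optimal rate in model (1) can be reached without learning which samples are quiet from their covariates. Our analysis of Algorithm 1 uses the Gaussian design and the symmetric, unimodal density of $\epsilon$, and we make no claim for general sub-Gaussian noise. We have not optimized constants. Since Theorem 5 has no logarithmic loss, it is natural to ask whether the logarithms in Theorem 4 can be removed as well.

## Appendix A. Analysis of OLS: Proof of Theorem 2

Take $\|f^*\|=1$ and put $z_i=\langle f^*,x_i\rangle$. The error is $A^{-1}\sum_i\epsilon_iz_ix_i$. Given the covariates, it is centered Gaussian with covariance
$$\Sigma=A^{-1}A'A^{-1},\qquad A'=\sum_iz_i^2x_ix_i^\top.$$
W.h.p., (F3) gives $\frac m2I\preceq A\preceq2mI$, and (F1) gives $A'\preceq2LA$. Thus $\Sigma\preceq(4L/m)I$.

For $\omega_i=\min(|z_i|,1)$ we have
$$\mathbb E[\omega_i^2x_ix_i^\top]=\mathbb E[\omega_i^2z_i^2]\,f^*f^{*\top}+\mathbb E[\omega_i^2]\,(I-f^*f^{*\top})\succeq cI.$$
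So (F3) gives $A'\succeq\sum_i\omega_i^2x_ix_i^\top\succeq cmI$ w.h.p., and then $\Sigma\succeq(c/m)I$.

The coordinate bound follows from (F1). The squared norm of the error stochastically dominates $(c/m)\chi^2_d$, which gives the last claim. ∎

## Appendix B. Proof of the Upper Bound

### B.1 Proof of Lemma 3

The residual of a fresh sample is $r=\langle\beta,x\rangle$, where $\beta=(a+\epsilon)f^*+b$ is independent of $x$. Put
$$\kappa=(1+\|\beta\|^2/h^2)^{-1/2},\qquad\Gamma=(I+\beta\beta^\top/h^2)^{-1}.$$
Then $\det\Gamma=\kappa^2$, $\Gamma\beta=\kappa^2\beta$ and $\Gamma\preceq I$. The standard Gaussian density multiplied by $e^{-r^2/2h^2}$ is $\kappa$ times the density of $\mathcal N(0,\Gamma)$. Hence, for $F$ of polynomial growth,
$$\mathbb E\big[e^{-r^2/2h^2}F(x)\,\big|\,\epsilon\big]=\kappa\,\mathbb E_{x'\sim\mathcal N(0,\Gamma)}F(x'). \tag{3}$$

**Mean.** Taking $F(x)=xx^\top\beta/h$ gives $\mathbb E[\psi(r/h)x\mid\epsilon]=\kappa^3\beta/h$. Therefore
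$$\mathbb Eb^+=(1-\theta)b,\qquad\mathbb Ea^+=a-\frac sh\,\mathbb E[\kappa^3(a+\epsilon)],\qquad\text{where }\theta=\frac sh\,\mathbb E\kappa^3.$$
Write $\kappa^3=G(a+\epsilon)$, where $G(t)=(1+(t^2+\|b\|^2)/h^2)^{-3/2}$. On $[-h,h]$ we have $G\ge3^{-3/2}$, and the density of $a+\epsilon$ is at least $\phi(2)$. Also $\int G\le\int(1+t^2/h^2)^{-3/2}\,dt=2h$. Since $s\in[\frac12,1]$,
$$0.01<3^{-3/2}\phi(2)\le\theta\le2\phi(0)<1.$$
This gives $\|\mathbb Eb^+\|\le0.99\|b\|$.

For the parallel part, assume by symmetry that $a\ge0$. Both $G$ and $\phi$ are even and decrease on $[0,\infty)$, so
$$\mathbb E[\kappa^3(a+\epsilon)]=\int_0^\infty t\,G(t)\,[\phi(t-a)-\phi(t+a)]\,dt\ge0,$$
$$\mathbb E[\kappa^3\epsilon]=\int_0^\infty t\,\phi(t)\,[G(t+a)-G(t-a)]\,dt\le0.$$
These inequalities say that $(1-\theta)a\le\mathbb Ea^+\le a$. In particular $|\mathbb Ea^+|\le|a|$.

**Fluctuation.** Fix a unit vector $v$ and put $\xi=\psi(r/h)\langle x,v\rangle$. For $j\ge2$ we have $|\psi(t)|^j\le\psi(t)^2\le e^{-t^2/2}$. By (3), $\Gamma\preceq I$ and (F1),
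$$\mathbb E|\xi|^j\le\mathbb E\kappa\cdot\mathbb E|g|^j\le\frac{j!}2\,\mathbb E\kappa.$$
Now $\kappa\le\min(1,h/|a+\epsilon|)$. Splitting at $|a+\epsilon|=h$ and $|a+\epsilon|=1$ gives
$$\mathbb E\kappa\le h+h\log(1/h)+h\le hL.$$
Apply (F2) with $V=hL$ and $B=1$. Since $s\le1$ and $h\ge1/m$, w.h.p.
$$|\langle w^+-\mathbb Ew^+,v\rangle|\le L\sqrt{2h/m}+L/m\le3L\sqrt{h/m}.$$
Using this for each vector of an orthonormal basis containing $f^*$ proves both claims. ∎

### B.2 Proof of Theorem 4

Take $\|f^*\|=1$ and write $w^*-w_k=a_kf^*+b_k$ with $b_k\perp f^*$. The hypothesis makes $m/(dL^2)$ larger than any prescribed constant.

**Initialization.** By Theorem 2, w.h.p.
$$|a_0|\le3L/\sqrt m,\qquad\|w_0-w^*\|\le3L\sqrt{d/m}\le0.01.$$
By (F1) and (F2) with $V=B=1$, the average of $|\epsilon_i\langle f^*,x_i\rangle|$ over the first batch is w.h.p. within $0.1$ of its mean $2/\pi$. It differs from $s$ by at most
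$$\frac1m\sum_i|\langle w_0-w^*,x_i\rangle|\le\sqrt2\,\|w_0-w^*\|,$$
because $A\preceq2mI$. Hence $s\in[\frac12,1]$.

**Induction.** We claim that w.h.p., for all $k\le J$,
$$\|b_k\|\le h_k,\qquad|a_k|\le\frac{3L}{\sqrt m}\Big(1+\sum_{j<k}\sqrt{h_j}\Big).$$
This holds for $k=0$. The geometric sum is at most $400$, so the second inequality implies $|a_k|\le1203L/\sqrt m\le1$.

For $k<J$ we have $h_k\ge\frac12\cdot10^6dL^2/m$, and so $3L\sqrt{dh_k/m}\le0.005h_k$. Lemma 3, applied conditionally on the earlier batches, gives $\|b_{k+1}\|\le0.995h_k=h_{k+1}$ and the claimed bound on $|a_{k+1}|$.

Finally $h_J<10^6dL^2/m$, so
$$\|\hat w-w^*\|^2=a_J^2+\|b_J\|^2\le C\Big(\frac{L^2}m+\frac{L^4d^2}{m^2}\Big).$$
Substituting $m\ge n/(100L)$ completes the proof. ∎

## Appendix C. Proof of the Lower Bound

The claim is trivial for $f^*=0$, so take $\|f^*\|=1$. Let $R$ be the supremum in Theorem 5, and put
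$$z_i=\langle f^*,x_i\rangle,\qquad H=\sum_i\frac{x_ix_i^\top}{z_i^2},\qquad H_\tau=H+\tau I\quad(\tau>0).$$
Give $w^*$ the prior $\mathcal N(0,\tau^{-1}I)$. Since $y_i/z_i=\langle w^*,x_i/z_i\rangle+\epsilon_i$, the posterior is Gaussian with covariance $H_\tau^{-1}$. The posterior mean minimizes the squared loss, so $R\ge\mathbb E\operatorname{tr}H_\tau^{-1}$.

Let $P$ be any orthogonal projection that depends measurably on the covariates. Cauchy–Schwarz, applied to $\mathbb E\operatorname{tr}P=\mathbb E\operatorname{tr}(H_\tau^{-1/2}\cdot H_\tau^{1/2}P)$, gives
$$R\ge\frac{(\mathbb E\operatorname{tr}P)^2}{\mathbb E\operatorname{tr}(PHP)+\tau d}.$$
We choose $P$ and let $\tau\to0$. If $n<d$, the projection onto $\ker H$ gives $R=\infty$. So assume $n\ge d$.

First take $P=f^*f^{*\top}$. Then $\operatorname{tr}(PHP)=n$, so $R\ge1/n$.

Next put $t=d/(2n)$, and let $P$ project onto the orthogonal complement of $\{x_i:|z_i|<t\}$. By (F1), $\mathbb E\operatorname{tr}P\ge d-nt=d/2$. Since $\mathbb E[\|x_1\|^2\mid z_1]=z_1^2+d-1$, (F1) also gives
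$$\mathbb E\operatorname{tr}(PHP)\le n\,\mathbb E\Big[\frac{\|x_1\|^2}{z_1^2}\mathbf 1(|z_1|\ge t)\Big]\le n+\frac{n(d-1)}t\le2n^2.$$
Thus $8R\ge d^2/n^2$. Adding the two bounds yields $9R\ge1/n+d^2/n^2$. ∎

## Appendix D. Analysis of SymbLearn

### D.1 One round

In this lemma we normalize the current estimate $f_k$ rather than $f^*$.

**Lemma 7.** *Let $u$ be a unit vector, $0<\mu\le1$, $m\ge dL^7$ and $\eta=L\sqrt{(1+d\mu)/m}$. Suppose that $\|u-f^*\|\le\mu/L$ and $\eta\le\mu/L^2$. Then w.h.p. a round of Algorithm 2 with $f_k=u$ and $\bar\mu_k=\mu$ gives*
$$\|w_{k+1}-w^*\|\le C\eta,\qquad\|f_{k+1}-f^*\|\le C\eta.$$

**Proof.** Write $x=zu+v$, where $z\sim\mathcal N(0,1)$ and $v$ is an independent standard Gaussian vector in $u^\perp$.

**Weighted least squares.** Put $H=\sum_ix_ix_i^\top/(z_i^2+\mu^2)$. Then
$$w_{k+1}-w^*=H^{-1}\sum_i\frac{\epsilon_i\langle f^*,x_i\rangle}{z_i^2+\mu^2}\,x_i.$$
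By (F1), w.h.p. $|\langle f^*-u,x_i\rangle|\le\mu$ for all $i$, so $\langle f^*,x_i\rangle^2\le2(z_i^2+\mu^2)$. Given the covariates, the error is therefore centered Gaussian with covariance at most $2H^{-1}$.

By (F1) and (F3), w.h.p. $H\succeq(cm/L)I$. The assumption on $\eta$ gives $m\mu\ge dL^6$, so by (F2) at least $cm\mu$ indices have $|z_i|\le\mu$. Condition on the $z_i$ and apply (F3) to the corresponding $v_i$. Each has weight at least $1/(2\mu^2)$, so w.h.p. the quadratic form of $H$ is at least $cm/\mu$ on unit vectors of $u^\perp$.

By the min–max principle, $d-1$ eigenvalues of $H$ are at least $cm/\mu$. Hence $\operatorname{tr}H^{-1}\le C(L+d\mu)/m$. Applying (F1) in an eigenbasis of $H$ shows that $\Delta=w^*-w_{k+1}$ satisfies $\|\Delta\|\le C\eta\le\mu$ w.h.p.

**Mean of an update of $f$.** Suppose the current error $e=f-f^*$ has $\|e\|\le\mu/L$, as it does initially. The update subtracts $c_0$ times the average of $m'$ independent copies of
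$$Y=N\cdot\Big(u+\frac{\mu v}z\Big),\qquad N=\mathbf 1(|z|\ge\mu)\,\frac{\langle f,x\rangle^2-\langle\Delta+\epsilon f^*,x\rangle^2}{z^2}.$$
Put $p=\mathbb P(|z|\ge\mu)$ and $q=\mu\,\mathbb E[z^{-2}\mathbf 1(|z|\ge\mu)]$. Both lie in $[c,1]$. For $q$, the upper bound is (F1), and the lower bound comes from the range $\mu\le|z|\le2\mu$.

For vectors $a=a_1u+a'$ and $b=b_1u+b'$ with $a',b'\perp u$, define
$$T(a,b)=\mathbb E\Big[\mathbf 1(|z|\ge\mu)\frac{\langle a,x\rangle\langle b,x\rangle}{z^2}\Big(u+\frac{\mu v}z\Big)\Big].$$
The terms odd in $v$ vanish, leaving
$$T(a,b)=\Big(p\,a_1b_1+\frac q\mu\langle a',b'\rangle\Big)u+q\,(a_1b'+b_1a').$$
In particular $T(e,u)=pe_1u+qe'$, and $\|T(a,b)\|\le C\|a\|\|b\|/\mu$. Averaging over $\epsilon$ first, we get
$$\mathbb EY=2T(e,u)+T(e,f+f^*-2u)-T(\Delta,\Delta).$$
Since $\|f+f^*-2u\|\le3\mu/L$, the second term has norm at most $C\|e\|/L$. The third has norm at most $C\eta$. The map $e\mapsto e-2c_0T(e,u)$ is symmetric with eigenvalues in $[0,1-c]$. As $L$ is large,
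$$\|e-c_0\mathbb EY\|\le(1-c)\|e\|+C\eta. \tag{4}$$

**Fluctuation.** The vectors $f-u$, $f^*-u$ and $\Delta$ have norm at most $\mu$. So, given $z$ with $|z|\ge\mu$, each of $\langle f,x\rangle/z$, $\langle f^*,x\rangle/z$ and $\langle\Delta,x\rangle/z$ is Gaussian with mean in $[-2,2]$ and variance at most $1$. It follows that $\mathbb E[N^4\mid z]\le C$, and that $|N|\le CL^2$ except with probability $Ce^{-L}$.

Let $\xi$ be a coordinate of $Y$ in an orthonormal basis containing $u$. By Cauchy–Schwarz given $z$, we have $\mathbb E\xi^2\le V$, with $V=C$ for the coordinate along $u$ and $V=C\mu q\le C\mu$ for the others. Also $|\xi|\le B=CL^{5/2}$ except with probability $Ce^{-L}$.

Replacing $\xi$ by $\xi\mathbf 1(|\xi|\le B)$ changes no sample w.h.p., and changes the mean by at most $C\sqrt{Ve^{-L}}\le C\sqrt{V/m'}$. Apply (F2) to each truncated coordinate. W.h.p. the average of the copies of $Y$ is within
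$$C\sqrt{\frac{L(1+d\mu)}{m'}}+\frac{CL^{7/2}\sqrt d}{m'}\le C\eta$$
of $\mathbb EY$. Here we used $m'\ge cm/L$ and $m\ge dL^7$.

Together with (4), this bounds the next error by $(1-c)\|e\|+C\eta$. Since $\eta\le\mu/L^2$, that is again at most $\mu/L$, so the argument can be repeated. After $K_p$ updates the error is at most $(1-c)^{K_p}+C\eta$. For large $C_0$ the first term is at most $1/n\le\eta$. ∎

### D.2 Proof of Theorem 6

Take $\|f^*\|=1$, and note that $m\ge n/L\ge CdL^{17}$. We show that w.h.p., after a choice of the sign of $f^*$,
$$\|w_k-w^*\|\le L^6\rho_k,\qquad\|f_k-f^*\|\le L^6\rho_k\qquad(0\le k<K). \tag{5}$$

**Initialization.** Here $\rho_0=\sqrt{d/m}$. By Theorem 2, $\Delta=w^*-w_0$ has norm at most $3L\rho_0\le1$. For the residual $r=\langle\Delta+\epsilon f^*,x\rangle$ of a fresh sample, the Gaussian fourth moment formula gives
$$\mathbb E[r^2xx^\top]=(1+\|\Delta\|^2)I+2f^*f^{*\top}+2\Delta\Delta^\top.$$
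By (F1), $|r|\le3L$ except with probability $6e^{-L}$. Truncating $r$ at this level changes no sample w.h.p. By Cauchy–Schwarz, it changes the displayed matrix by at most $Ce^{-L/2}$ in norm. So (F3) with $\omega=r\mathbf 1(|r|\le3L)/(3L)$ gives, w.h.p.,
$$\zeta:=\|\hat S-I-2f^*f^{*\top}\|\le CL^3\rho_0\le1.$$

The top eigenvalue $\ell$ of $\hat S$ satisfies $|\ell-3|\le\zeta$. Let $\hat u=f_0/\|f_0\|$, and let $Q$ project onto $(f^*)^\perp$. Applying $Q$ to $\hat S\hat u=\ell\hat u$ gives $(\ell-1)\|Q\hat u\|\le\zeta$. Hence $\min_\pm\|f_0\pm f^*\|\le C\zeta\le L^6\rho_0$.

The law of the unused samples does not depend on the sign of $f^*$, so we may fix the sign closer to $f_0$. This proves (5) for $k=0$.

**Induction.** We have $S_{k+1}=1+S_k/2$, $\ d/m\le\sqrt M$ and $1/m\le M\le\min(\rho_k^2,d/m)$. These give
$$\frac{1+d\rho_k}m\le(1+\sqrt k)M+\Big(\frac dm\Big)^{S_{k+1}}\le\rho_{k+1}^2\le2\rho_k^2,\qquad\rho_k^2\le\frac{Ld}m. \tag{6}$$
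Assume (5) for $k$ and put $\mu=L^8\rho_k$. Then $\mu\le1$ and $\|f_k\|\in[\frac12,2]$. Divide the responses by $\|f_k\|$. The current estimate becomes a unit vector within $2L^6\rho_k\le\mu/L$ of the rescaled $f^*$. By (6),
$$\eta=L\sqrt{(1+d\mu)/m}\le L^5\rho_{k+1}\le\mu/L^2.$$
Lemma 7 therefore applies. After undoing the scaling, both new errors are at most $CL^5\rho_{k+1}\le L^6\rho_{k+1}$. This proves (5).

Finally $S_{K-1}\ge2-2/n$ and $n^{2/n}<3$, so $\rho_{K-1}^2\le(K+2)M$. Since $m\ge n/L$, the theorem follows from (5) with $k=K-1$. ∎
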